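# Sharp limits of variable selection in high-dimensional normal multivariate linear regression with omitted explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study selection among $k$ observed explanatory variables in a normal multivariate linear regression with $p$ responses and sample size $n$, when other explanatory variables have been omitted. Nothing is assumed about the size of the omitted effects. We let $p/n$ tend to a positive limit and $(p+k)/n$ to a limit below one. The squared partial multiple correlation of each observed variable with the omitted ones is at most $\kappa/(1+\kappa)$ for a constant $\kappa>0$. A true variable is measured by the part $\delta$ of its non-centrality parameter that is orthogonal to the omitted effects.

Suppose that the error covariance matrix is known, and that the permitted number of omitted variables is $o(n)$ but grows faster than $\log n$. We prove that the boundary for consistent selection is
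$$\delta=\frac{\pi^2\kappa\sqrt{p(n-k)}}{(\log n)^2}.$$
A fast method based on a deconvolved $C_p$ criterion is consistent above it, and no method is uniformly consistent below it. With a larger constant, the method tolerates any number of omitted variables and any covariance estimator with polynomially small relative error. If the covariance matrix is completely unknown and $o(n)$ variables are omitted, the boundary is instead $\kappa(n-k)$.

## 1 Introduction

A main use of multivariate linear regression is to find which explanatory variables affect the responses. Let $Y$ be an $n\times p$ matrix of responses, and let $X=(x_1,\dots,x_k)$ be a non-stochastic $n\times k$ matrix of rank $k$. In an observational study, $X$ rarely contains every relevant variable. We therefore take the true model to be
$$Y\sim N_{n\times p}(X\Theta+Z\Gamma,\ \Sigma_*\otimes I_n). \tag{1}$$
Here $\Theta=(\theta_1,\dots,\theta_k)'$, $\Sigma_*$ is positive definite, $Z$ is an unobserved non-stochastic $n\times r$ matrix, and $\Gamma$ is an $r\times p$ matrix. Both $r$ and $\Gamma$ are unknown. With $\omega=\{1,\dots,k\}$, the target is $j_*=\{\ell\in\omega\mid\theta_\ell\ne0\}$. A method $\hat j$ is consistent if $P(\hat j=j_*)\to1$.

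Oda and Yanagihara (2019) studied the method of Zhao *et al.* (1986) and Nishii *et al.* (1988), which retains a variable when its deletion from the full model increases a criterion. They called it the ZKB selection method and proved its high-dimensional consistency with a generalized $C_p$ ($GC_p$) criterion. Their Assumption A1 says that no variable is omitted. Their Assumption A2 says that the non-centrality parameter of each true variable is at least of order $n$. Bai *et al.* (2025) removed normality, but kept the assumption that the full model contains the true one.

Model (1) has been studied separately as a problem of confounder adjustment (e.g., Wang *et al.*, 2017; McKennan and Nicolae, 2019; Bing *et al.*, 2022). These methods estimate the row space of $\Gamma$ from the residuals, and their guarantees need omitted effects that are strong enough to be estimated. However, an effect below the spectral threshold cannot even be detected consistently from the residuals (cf. Onatski *et al.*, 2013). Such an effect can still give a false variable a non-centrality parameter of order $n$. Armstrong *et al.* (2022) allowed weak factors in a different problem, inference on a coefficient shared by all units of a panel.

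The aim of this paper is to determine when consistent selection is possible without Assumption A1 and without any condition on the strength of the omitted effects. We use the asymptotic framework
$$n\to\infty,\qquad p/n\to c_1>0,\qquad k/n\to c_2\ge0,\qquad c_1+c_2<1. \tag{2}$$
For the signal strength $\delta$ and a fixed collinearity bound $\kappa$, both defined in section 2, the results are as follows.

- If $\Sigma_*$ is known and $r=o(n)$, a fast method is consistent above $\pi^2\kappa\sqrt{p(n-k)}/(\log n)^2$. Below this value every method fails for some model with $r=O(\log n)$, whatever the design $X$.
- For unrestricted $r$, or for $\Sigma_*$ estimated with polynomially small relative error, a signal of order $n/(\log n)^2$ still suffices. In these settings the analogue of Assumption A2 makes Assumption A1 unnecessary, and $\kappa$ need not be known.
- If $\Sigma_*$ is completely unknown and $r=o(n)$, the boundary is $\kappa(n-k)$. The $GC_p$ criterion with an enlarged penalty attains it.

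Several ingredients come from earlier work. The closest is Vallet *et al.* (2012), who estimated the projection of a vector on the null space of a signal matrix by a contour integral, under a condition separating the signal eigenvalues from the noise. We use their change of variable, which rests on the equation of Dozier and Silverstein (2007), but we have no separation. Our resolvent estimate is a version of that of Hachem *et al.* (2013) for signal matrices of unbounded norm. Approximation and moment matching were used for other functionals by Kong and Valiant (2018) and Wu and Yang (2019), and complex-analytic extremal problems by Polyanskiy *et al.* (2017). The priors in our lower bound are in the spirit of quiet planting (Krzakala and Zdeborová, 2009).

Section 2 gives notation and assumptions. Section 3 presents the method, its consistency and the lower bounds. Section 4 states what remains open. All proofs are in the Appendix.

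## 2 Preliminaries

Put $m=n-k$, $c=p/m$ and $N=m-p+1$. Under (2), $c\to c_0\in(0,1)$. For a subset $j\subset\omega$ with $k_j$ elements, let $P_j$ be the projection on the span of $\{x_\ell\mid\ell\in j\}$, and let $S_j=Y'(I_n-P_j)Y/(n-k_j)$. Write $\omega_\ell=\omega\setminus\{\ell\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Let $a_\ell$ be the $\ell$-th column of $X(X'X)^{-1}$ scaled to unit length, so that $P_\omega-P_{\omega_\ell}=a_\ell a_\ell'$, and put $z_\ell=Y'a_\ell$. Let $Q$ be an $n\times m$ matrix with orthonormal columns and $QQ'=I_n-P_\omega$. Let $\Pi$ be the orthogonal projection on the null space of $\Gamma\Sigma_*^{-1/2}$. Define
$$\kappa_\ell=a_\ell'Z(Z'QQ'Z)^{-1}Z'a_\ell,\qquad \delta_\ell=(a_\ell'x_\ell)^2\,\|\Pi\Sigma_*^{-1/2}\theta_\ell\|^2 .$$

The ratio $\kappa_\ell/(1+\kappa_\ell)$ is the squared partial multiple correlation of $x_\ell$ with $Z$ given the other observed variables, a standard measure in sensitivity analysis (Cinelli and Hazlett, 2020). The projection $\Pi$ removes the component of $\theta_\ell$ that could be absorbed into $Z\Gamma$ by changing $Z$. When $r=0$ we have $\kappa_\ell=0$, and $\delta_\ell$ is the non-centrality parameter of Oda and Yanagihara (2019).

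We use the following assumptions.

Assumption B1. $\mathrm{rank}(X,Z)=k+r$ and $\max_{\ell\in\omega}\kappa_\ell\le\kappa$.

Assumption B2. $\delta_\ell\ge\delta$ for all $\ell\in j_*$.

Assumption B3. A positive definite $\hat\Sigma$ is available with $\|\Sigma_*^{-1/2}\hat\Sigma\Sigma_*^{-1/2}-I_p\|=O_p(n^{-\gamma})$ for a constant $\gamma\in(0,1/2]$.

The matrix $\hat\Sigma$ may depend on $Y$. If $\Sigma_*$ is known, we take $\hat\Sigma=\Sigma_*$ and $\gamma=1/2$. The bound $\kappa$ may vary with $n$, subject to
$$n^{-\gamma+\eta_0}\le\kappa\le\eta_0^{-1}\quad\text{for a constant }\eta_0>0. \tag{3}$$

Finally, we give a canonical form. Put
$$M=Q'Z\Gamma\Sigma_*^{-1/2},\qquad \Lambda=\frac{M'M}{\sqrt{pm}},\qquad b_\ell=Q'Z(Z'QQ'Z)^{-1}Z'a_\ell .$$
Then
$$Q'Y\Sigma_*^{-1/2}=M+\mathcal E,\qquad \Sigma_*^{-1/2}z_\ell=\xi_\ell+g_\ell,\qquad \xi_\ell=(a_\ell'x_\ell)\Sigma_*^{-1/2}\theta_\ell+M'b_\ell. \tag{4}$$
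For each $\ell$, the entries of $\mathcal E$ and $g_\ell$ are independent standard normal variables. Under Assumption B1, $\|b_\ell\|^2=\kappa_\ell$ and $\Pi$ projects on the null space of $M$. Hence $\|\Pi\xi_\ell\|^2=\delta_\ell$.

## 3 Main Results

### 3.1 Proposed Selection Method

We estimate $\xi_\ell'f(\Lambda)\xi_\ell$ for a function $f\ge0$ with $f(0)=1$. By (4),
$$\xi_\ell'f(\Lambda)\xi_\ell\ge\delta_\ell\quad(\ell\in j_*),\qquad \xi_\ell'f(\Lambda)\xi_\ell\le\kappa\sqrt{pm}\,\sup_{x\ge0}xf(x)\quad(\ell\notin j_*). \tag{5}$$
The estimation error will be governed by the size of $f$ in the complex plane, so we balance that size against $\sup xf(x)$.

Fix $\varepsilon\in(0,1/10]$ and $\varrho>1$, and let $L$ be a tuning parameter. Put
$$\mathcal K(\varrho,\varepsilon)=\{t\in\mathbb C\mid |t|<\varrho\ \text{ or }\ |\arg t|<\varepsilon\},$$
and let $\mathcal C$ be its positively oriented boundary. With $w_0=\sqrt{(1+\varepsilon)\varrho}\,e^{\mathrm i\varepsilon}$, $A=(1-\varepsilon)L/\pi$ and the principal branch of artanh, define
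$$\psi(w)=\frac12\Big(\operatorname{artanh}\frac w{w_0}+\operatorname{artanh}\frac w{\bar w_0}\Big),\qquad f(u)=e^{-u}\left\{\frac{\sin(A\psi(\sqrt u))}{A\psi'(0)\sqrt u}\right\}^2 .$$

Next, define
$$G(\zeta)=(S_\omega-\zeta\hat\Sigma)^{-1},\qquad s=\frac1m\mathrm{tr}\{\hat\Sigma G(\zeta)\},\qquad u=\frac{(1+s)\{\zeta(1+s)-1+c\}}{\sqrt c}. \tag{6}$$
We regard these as functions of $t\in\mathcal C$ through $\zeta=1+c+\sqrt c\,(t+t^{-1})$. The weight matrix is
$$\Omega=-\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{\sqrt c\,f(u)}{1+s}\,G\,\frac{du}{dt}\,dt+L^{-3}G(-1).$$
It is real and symmetric, because the contour and the integrand respect complex conjugation. Under the conditions below, the integral exists with probability tending to one. When it does not, set $\Omega=O$.

**Definition 3.1.** *For $\tau>0$, the deconvolved $C_p$ criterion and the selected subset are*
$$DC_p(j)=(n-k_j)\mathrm{tr}(S_j\Omega)+k_j\{\mathrm{tr}(\hat\Sigma\Omega)+\tau\},\qquad \hat j=\{\ell\in\omega\mid DC_p(\omega_\ell)>DC_p(\omega)\}.$$

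Equivalently, $\ell$ is selected when
$$\hat\delta_\ell=z_\ell'\Omega z_\ell-\mathrm{tr}(\hat\Sigma\Omega)>\tau .$$
Beyond the calculations of the ZKB selection method, this needs one generalized eigendecomposition of $(S_\omega,\hat\Sigma)$ and $p$ one-dimensional integrals. Neither $r$ nor $\Gamma$ is estimated.

### 3.2 Consistency of Proposed Selection Method

Take
$$L=\log(\kappa^2n^{2\gamma})+O(1),\qquad \delta_{\mathrm c}=\frac{\pi^2\kappa\sqrt{pm}}{L^2}. \tag{7}$$
By (3), $L$ is of exact order $\log n$. We consider two cases:

(I) $\mathrm{rank}(\Gamma)=o(n)$, and $\varrho>1$ is arbitrary.

(II) $r$ and $\Gamma$ are arbitrary, and $\varrho\ge\varrho_0$, where $\varrho_0$ is a sufficiently large constant depending only on $\varepsilon$ and $c_0$.

Put $\nu_\ell=\xi_\ell'(M'M+mI_p)^{-1}\xi_\ell$. The following expansion needs no bound on $\|M\|$ (the proof is given in Appendix A).

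**Lemma 3.1.** *Suppose that (2), (3), (7) and Assumptions B1 and B3 hold, and that (I) or (II) holds. There is a constant $\eta>0$ such that, with probability tending to one, for all $\ell\in\omega$,*
$$\big|\hat\delta_\ell-\xi_\ell'f(\Lambda)\xi_\ell-mL^{-3}\tilde\nu_\ell\big|\le\kappa n^{1-\eta}(1+\nu_\ell)$$
*for some $\tilde\nu_\ell\in[\nu_\ell/6,\,2\nu_\ell]$.*

This yields consistency (the proof is given in Appendix B).

**Theorem 3.1.** *Under the conditions of Lemma 3.1 and Assumption B2, the method of Definition 3.1 is consistent if*
$$\tau\ge(1+5\varepsilon)\varrho\,\delta_{\mathrm c},\qquad\delta\ge(1+\varepsilon)\tau .$$
*In particular, if $\mathrm{rank}(\Gamma)=o(n)$ and $\liminf\delta/\delta_{\mathrm c}>1$, it is consistent for suitable $\varepsilon$, $\varrho$ and $\tau$.*

For a constant $\kappa$, the choice $L=2\gamma\log n$ satisfies (7). Thus $\kappa$ need not be known.

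**Corollary 3.1.** *Suppose that (2) and Assumption B3 hold, that Assumption B1 holds for some unknown constant $\kappa$, and that Assumption B2 holds with $\liminf\delta/n>0$. Then the method with $\varepsilon=1/10$, $\varrho=\varrho_0$, $L=2\gamma\log n$ and $\tau=n/\log n$ is consistent, whatever the number and the effects of the omitted variables.*

### 3.3 Optimality of Proposed Selection Method

For known $\Sigma_*$, neither the logarithmic factor nor the constant $\pi^2$ can be improved (the proof is given in Appendix C).

**Theorem 3.2.** *Suppose that (2) holds and that (3) holds with $\gamma=1/2$. Let $L=\log(n\kappa^2)$ and fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, for every sequence of designs $X$ of rank $k$,*
$$\liminf_{n\to\infty}\ \inf_{\hat j}\ \sup P(\hat j\ne j_*)\ge\frac12 . \tag{8}$$
*The infimum is over all selection methods. The supremum is over the models (1) with $\Sigma_*=I_p$ and $r\le C\log n$ that satisfy Assumptions B1 and B2 with $\delta=(1-\varepsilon)\delta_{\mathrm c}$.*

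If one column of $X$ is orthogonal to the others, the proof uses only models with at most one true variable. For such designs, sparsity of $j_*$ does not lower the boundary.

### 3.4 Extension to an Unknown Covariance Matrix

In two common factor models, Assumption B3 can be met from the data themselves, again with no condition on the strength of the omitted effects (the proof is given in Appendix D).

**Proposition 3.1.** *Suppose that (2) holds and $\mathrm{rank}(X,Z)=k+r$. Assumption B3 holds in each of the following cases.*

(a) *$\Sigma_*=\sigma^2I_p$, $\mathrm{rank}(\Gamma)=O(n^{1-\gamma})$ with $0<\gamma\le1/2$, and $\hat\Sigma=mp\{(N-2)\mathrm{tr}(S_\omega^{-1})\}^{-1}I_p$.*

(b) *$\Sigma_*$ is diagonal, $\max_a(I_p-\Pi)_{aa}=O(n^{-2\gamma})$ with $0<\gamma<1/2$, and $\hat\Sigma$ is diagonal with entries $m/\{N(S_\omega^{-1})_{aa}\}$.*

The condition in (b) says that the omitted effects are not concentrated on single responses. By (a), an unknown $\sigma^2$ does not change the boundary when $r=O(\sqrt n)$.

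Some information on $\Sigma_*$ is indispensable, as the last theorem shows (the proof is given in Appendix E). Recall that the ZKB selection method using $GC_p$ with penalty $\alpha$ selects $\ell$ when $z_\ell'S_\omega^{-1}z_\ell>p\alpha$.

**Theorem 3.3.** *Suppose that (2) holds and that (3) holds with $\gamma=1/2$. Fix $\varepsilon\in(0,1)$, and let $\Sigma_*$ be arbitrary and unknown.*

(a) *If $r=o(\kappa n)$ and Assumptions B1 and B2 hold with $\delta=(1+\varepsilon)\kappa m$, then the ZKB selection method using $GC_p$ is consistent for*
$$\alpha=\frac m{m-p}\Big\{1+\Big(1+\frac\varepsilon2\Big)\frac{\kappa m}p\Big\}.$$

(b) *Inequality (8) holds with the supremum over the models with $r\le1$ that satisfy Assumptions B1 and B2 with $\delta=(1-\varepsilon)\kappa m$.*

The $GC_p$ criterion, $\kappa_\ell$ and $\delta_\ell$ are invariant under nonsingular linear transformations of the responses. By (b), therefore, no penalty makes the ZKB selection method using $GC_p$ uniformly consistent below $\kappa m$, even when $\Sigma_*=I_p$. In that case the $DC_p$ criterion gains a factor of order $(\log n)^2$.

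## 4 Concluding remarks

The constant $\pi^2$ is proved for normal errors, $\mathrm{rank}(\Gamma)=o(n)$ and $\gamma=1/2$. When $\mathrm{rank}(\Gamma)$ is proportional to $n$ or $\gamma<1/2$, the upper bound has the same order as the lower bound, but we do not know the best constant. The cases $p=o(n)$ and $p+k\ge n$ are not treated. All results are asymptotic, and we have not examined finite-sample performance.

# Appendix

The letter $C$ denotes constants that do not depend on $n$, $\ell$, $t$ or $M$. Inequalities are asserted for large $n$. We use four standard facts on standard normal arrays.

(G1) If $a\ge b$, all singular values of an $a\times b$ standard normal matrix lie within $\sqrt b+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

(G2) If $F$ is $K$-Lipschitz, then $Ee^{\lambda(F-EF)}\le e^{\lambda^2K^2/2}$ and $P(|F-EF|>x)\le2e^{-x^2/(2K^2)}$ (Ledoux, 2001).

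(G3) For smooth $F$ and $q\ge2$, the $L^q$ norm of $F-EF$ is at most $C_q$ times that of $\|\nabla F\|$ (Pisier, 1986).

(G4) If a set has probability $\Phi(a)$, its Euclidean $x$-neighborhood has probability at least $\Phi(a+x)$, where $\Phi$ is the standard normal distribution function (Ledoux, 2001).

## A Proof of Lemma 3.1

The statistic $\hat\delta_\ell$ is unchanged by $(Y,\hat\Sigma)\mapsto(YT,T'\hat\Sigma T)$ for nonsingular $T$, so assume $\Sigma_*=I_p$. Put $\Delta=\hat\Sigma-I_p$. A superscript $0$ marks a quantity computed with $I_p$ in place of $\hat\Sigma$. We consider $\zeta=\zeta(t)$ for $t\in\mathcal C$, and also the point $\zeta=-1$, for which $|t|$ is read as $1$.

**Step 1: the function $f$.** Let $\mathcal K'=\mathcal K((1+\varepsilon)\varrho,2\varepsilon)$. On $\{w\mid w^2\in\mathcal K'\}$ the function $\psi$ is analytic and odd, and it is real on the real axis.

Moreover, $|\mathrm{Im}\,\psi|\le\pi/4$ there. For $|w|<|w_0|$, each artanh has imaginary part at most $\pi/4$ in absolute value. For $|\arg(\pm w)|<\varepsilon$, the two imaginary parts have opposite signs and absolute values at most $\pi/2$.

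Thus $f$ is analytic on $\mathcal K'$, $f(0)=1$, and
$$|f(u)|\le Ce^{(1-\varepsilon)L/2}e^{-\mathrm{Re}\,u}\qquad(u\in\mathcal K',\ |u|\ge1/2). \tag{A.1}$$
Since $\psi'(0)=\cos\varepsilon/|w_0|$, for $x\ge0$ we also have
$$0\le xf(x)\le\frac{\pi^2(1+\varepsilon)\varrho}{(1-\varepsilon)^2L^2\cos^2\varepsilon}\le\frac{(1+4\varepsilon)\varrho\pi^2}{L^2}. \tag{A.2}$$

**Step 2: a good event.** Put $s_c(t)=-\sqrt c/(t+\sqrt c)$. For $|t|>1$, this is $c$ times the Stieltjes transform at $\zeta(t)$ of the Marchenko–Pastur law with ratio $c$. Substituting $s=s_c(t)$ in (6) gives $u=t$.

Let $\mathcal A$ be the event on which $\|\mathcal E\|\le3\sqrt m$, $\max_\ell\|g_\ell\|^2\le2p$, $\|\Delta\|\le n^{-\gamma}\log n$ and, for all $t\in\mathcal C$,
$$\mathrm{dist}(\zeta,\mathrm{spec}\,S_\omega)\ge|t|/C,\qquad|s^0-s_c(t)|\le\varepsilon_1. \tag{A.3}$$
Here $\varepsilon_1$ is a small constant depending only on $\varepsilon$ and $c_0$. We claim that $P(\mathcal A)\to1$, and that the first inequality in (A.3) fails with probability at most $2e^{-n/C}$. Only (A.3) needs an argument.

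In case (II), $\mathrm{dist}(\zeta,[0,\infty))\ge\sqrt c\,|t|\sin\varepsilon-3\ge\sqrt c\,\varepsilon|t|/2$ if $\varrho_0$ is large. Then $|s^0|\le2/(\varepsilon\varrho)$ and $|s_c|\le2/\varrho$, so (A.3) holds surely for large $\varrho_0$.

In case (I), note that $t\mapsto\zeta(t)$ maps $\{|t|>1\}\setminus(1,\infty)$ onto the complement of $[(1-\sqrt c)^2,\infty)$. So $\zeta(t)$ is at distance at least $|t|/C$ from this half-line for $t\in\mathcal C$. Projecting out the column space of $M$ shows that $mS_\omega$ dominates a central Wishart matrix with $m-o(n)$ degrees of freedom. By (G1), for each fixed $x>0$ we have $\lambda_{\min}(S_\omega)\ge(1-\sqrt c)^2-x$, except with exponentially small probability. This gives the first inequality. The second follows from the Marchenko–Pastur theorem and the rank inequality for spectral distributions (Bai and Silverstein, 2010). It is uniform in $t$ because the functions $\lambda\mapsto(\lambda-\zeta)^{-1}$ have uniformly bounded variation on the relevant half-line.

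On $\mathcal A$ we have $G=(I_p-\zeta G^0\Delta)^{-1}G^0$ and $\|\zeta G^0\|\le C$. Hence
$$\|G\|\le C/|t|,\qquad|s-s^0|\le C\|\Delta\|,\qquad\|Gz_\ell\|\le2\|G^0z_\ell\|. \tag{A.4}$$
For $s$ near $s_c(t)$, $|\partial u/\partial s|/|t|$ is bounded in terms of $c_0$ alone. A small $\varepsilon_1$ therefore gives, on $\mathcal A$ and for $t\in\mathcal C$,
$$|u-t|\le\varepsilon|t|/2,\qquad1/4\le|1+s|\le C,\qquad|du/dt|\le C, \tag{A.5}$$
and the same for $u^0$ and $s^0$. Every point $v$ of the segment from $t$ to $u$ then satisfies
$$v\in\mathcal K',\qquad\mathrm{dist}(v,[0,\infty))\ge\varepsilon|t|/3,\qquad\mathrm{Re}\,v\ge|t|/2-2\varrho. \tag{A.6}$$

**Step 3: Cauchy's formula.** Define
$$e_\ell(\zeta)=z_\ell'Gz_\ell-ms-\frac{1+s}{\sqrt c}\,\xi_\ell'(\Lambda-uI_p)^{-1}\xi_\ell .$$
By (A.1) and (A.6), Cauchy's formula for $f(\Lambda)$ is valid along the curve $u(\mathcal C)$.

At $\zeta=-1$ we have $1\le1+s\le2$ and $-6\le\sqrt c\,u\le-1$. Since $\sqrt c\,\Lambda=M'M/m$, the term subtracted last in $e_\ell(-1)$ equals $m\tilde\nu_\ell$ with $\tilde\nu_\ell\in[\nu_\ell/6,2\nu_\ell]$. Thus on $\mathcal A$,
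$$\big|\hat\delta_\ell-\xi_\ell'f(\Lambda)\xi_\ell-mL^{-3}\tilde\nu_\ell\big|\le Ce^{(1-\varepsilon)L/2}I_\ell,\qquad I_\ell=|e_\ell(-1)|+\int_{\mathcal C}|e_\ell|\,e^{-|t|/2}|dt|. \tag{A.7}$$

**Step 4: bounds free of $\|M\|$.** Drop the index $\ell$. Let a bar over $M$, $\mathcal E$ or $\xi$ denote division by $\sqrt m$. Transposes are taken without conjugation. For $a=(a_1,a_2)\in\mathbb C^2$, put
$$\mathcal D(a)=\begin{pmatrix}-a_1I_m&\bar M\\\bar M'&-a_2I_p\end{pmatrix}^{-1}=\begin{pmatrix}a_1^{-1}(\bar MH\bar M'-I_m)&\bar MH\\H\bar M'&a_1H\end{pmatrix},\qquad H=(\bar M'\bar M-a_1a_2I_p)^{-1}.$$
Call $a$ regular if $1/C\le|a_1|\le C$ and $\mathrm{dist}(a_1a_2,[0,\infty))\ge(1+|a_1a_2|)/C$. The singular value decomposition shows that $\|\mathcal D(a)\|\le C$ for regular $a$, whatever $M$ is.

Let $\mathcal G$ be the same inverse with $\bar M+\bar{\mathcal E}$ in place of $\bar M$ and with $a=(1,\zeta)$. Its lower right block is $\mathcal G_{22}=G^0$, and $\|\mathcal G\|\le C$ whenever the first inequality of (A.3) holds. Put
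$$a^0=\Big(1+\frac{\mathrm{tr}\,\mathcal G_{22}}m,\ \zeta+\frac{\mathrm{tr}\,\mathcal G_{11}}m\Big)=\big(1+s^0,\ \zeta(1+s^0)-1+c\big).$$
Then $a_1^0a_2^0=\sqrt c\,u^0$, so $a^0$ is regular on $\mathcal A$. With the stacked vector $x=(0;\bar\xi)$,
$$e^0=m\,x'\{\mathcal G-\mathcal D(a^0)\}x+2g'G^0\xi+(g'G^0g-\mathrm{tr}\,G^0). \tag{A.8}$$

The vector $x$ may be very long. To handle this, put $y=(\bar M'\bar M+I_p)^{-1}\bar\xi$ and $b=\bar My$. Then $\bar\xi=\bar M'b+y$ and $\|b\|^2+\|y\|^2=\nu$, and
$$x=\mathcal D(a)^{-1}(b;0)+(a_1b;y)=\mathcal G^{-1}(b;0)+(b;\,y-\bar{\mathcal E}'b).$$
Writing $h=\mathcal Gx$, we obtain for regular $a$
$$\|\mathcal D(a)x\|\le C\sqrt\nu,\qquad\|h\|\le\sqrt\nu\,\{1+\|\mathcal G\|(1+\|\bar{\mathcal E}\|)\}. \tag{A.9}$$
Since $(b;0)'x=0$, the same decompositions bound $|x'\mathcal D(a^0)x|$ and $|x'\mathcal Gx|$ by $C\nu$ on $\mathcal A$. Also $\|G^0\xi\|\le\sqrt m\,\|h\|$. Thus $|e^0|\le Cn(1+\nu)$ on $\mathcal A$.

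For regular $a$ and $\tilde a$, the resolvent identity and (A.9) give
$$|x'\{\mathcal D(a)-\mathcal D(\tilde a)\}x|\le C\nu\|a-\tilde a\|. \tag{A.10}$$
Combining (A.4), (A.9), (A.10) and $G-G^0=\zeta G^0\Delta G$, we have on $\mathcal A$
$$|e-e^0|\le C|t|\,n(1+\nu)\|\Delta\|. \tag{A.11}$$

**Step 5: the stochastic error.** Let $\zeta=-1$, or let $t\in\mathcal C$ satisfy $|\mathrm{Im}\,t|\ge1/n$. In the latter case $|\mathrm{Im}\,\zeta|\ge|t|/(Cn)$, so $\|\mathcal G\|\le Cn$ surely. By Step 2, every fixed moment of $\|\mathcal G\|$ is therefore bounded. By (A.9), every fixed $L^q$ norm of $\|h\|$ is $O(\sqrt\nu)$.

Split $h=(h_1;h_2)$. The gradient of $x'\mathcal Gx$ with respect to $\mathcal E$ is $-2m^{-1/2}h_1h_2'$. The gradient of each component of $a^0$ has Frobenius norm at most $2\|\mathcal G\|^2/m$. By (G3),
$$\|x'\mathcal Gx-Ex'\mathcal Gx\|_{L^q}\le C_q\nu/\sqrt n,\qquad\|a^0-Ea^0\|_{L^q}\le C_q/n. \tag{A.12}$$
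In particular, $Ea^0$ is within $C/n$ of a value taken by $a^0$ on $\mathcal A$, so it is regular.

Put $d=(d_1;d_2)=\mathcal D(Ea^0)x$, which is non-random. The resolvent identity gives
$$x'\{\mathcal G-\mathcal D(Ea^0)\}x=-d_1'\bar{\mathcal E}h_2-h_1'\bar{\mathcal E}d_2-(Ea_1^0-1)d_1'h_1-(Ea_2^0-\zeta)d_2'h_2 .$$
The derivatives of $h$ are
$$\frac{\partial h_{2,j}}{\partial\bar{\mathcal E}_{ij}}=-(\mathcal G_{22})_{jj}h_{1,i}-(\mathcal G_{12})_{ij}h_{2,j},\qquad\frac{\partial h_{1,i}}{\partial\bar{\mathcal E}_{ij}}=-(\mathcal G_{11})_{ii}h_{2,j}-(\mathcal G_{12})_{ij}h_{1,i}.$$
Gaussian integration by parts therefore shows that
$$E\,x'\{\mathcal G-\mathcal D(Ea^0)\}x=\sum_{i=1}^2E[(a_i^0-Ea_i^0)d_i'h_i]+\frac1mE[d_1'\mathcal G_{12}h_2+h_1'\mathcal G_{12}d_2]=O(\nu/n).$$
Given $\mathcal E$, the last two terms of (A.8) have $L^q$ norm at most $C_q\sqrt n(\|h\|+\|\mathcal G\|)$. With (A.10) and (A.12), this proves
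$$\|1_{\mathcal A}e^0\|_{L^q}\le C_q\sqrt n(1+\nu).$$

**Step 6: conclusion.** The part of $\mathcal C$ with $|\mathrm{Im}\,t|<1/n$ has length $O(1/n)$, and there $|e^0|\le Cn(1+\nu)$ on $\mathcal A$. Minkowski's inequality thus gives $\|1_{\mathcal A}I_\ell^0\|_{L^q}\le C_q\sqrt n(1+\nu_\ell)$.

Fix $\eta>0$ and take $q>2/\eta$. By Markov's inequality, a union bound over $k\le n$ variables and (A.11), with probability tending to one,
$$I_\ell\le Cn^{1-\gamma+\eta}(1+\nu_\ell)\quad\text{for all }\ell.$$
By (3) and (7), $e^{(1-\varepsilon)L/2}\le C\kappa n^{\gamma-\varepsilon\eta_0}$. Taking $\eta=\varepsilon\eta_0/3$ in (A.7) completes the proof. □

## B Proof of Theorem 3.1

Work on the event of Lemma 3.1. If $\ell\notin j_*$, then $\xi_\ell=M'b_\ell$ and so $\nu_\ell\le\kappa$. By (5) and (A.2),
$$\hat\delta_\ell\le(1+4\varepsilon)\varrho\delta_{\mathrm c}+2\kappa mL^{-3}+\kappa n^{1-\eta}(1+\kappa)=\{(1+4\varepsilon)\varrho+o(1)\}\delta_{\mathrm c}<\tau .$$
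If $\ell\in j_*$, then by (5),
$$\hat\delta_\ell\ge\delta+\nu_\ell\Big(\frac m{6L^3}-\kappa n^{1-\eta}\Big)-\kappa n^{1-\eta}\ge(1+\varepsilon)\tau-o(\delta_{\mathrm c})>\tau .$$
Hence $\hat j=j_*$. □

## C Proof of Theorem 3.2

We construct two priors, indexed by $i=0,1$, under which variable 1 is false and true respectively. We then show that the two laws of $Y$ merge. The strengths of the omitted variables come from the following lemma (the proof is given in Appendix F).

**Lemma C.1.** *For $h>0$ and $J\in\mathbb N$, put $t_q=\tanh^2(qh)$ for $0\le q\le J$, and $B(y)=\prod_{q=1}^J(t_q-y)/(1-t_qy)$. There are weights $\rho_0=1$ and $\rho_1,\dots,\rho_J\in(0,2]$ such that, for $x=y+y^{-1}$,*
$$\sum_{q=0}^J\frac{(-1)^q\rho_q}{1-t_qx+t_q^2}=B(0)\,\frac{yB(y)-y^{-1}B(y^{-1})}{y-y^{-1}} .$$

**Step 1: two nearly equal rational functions.** Choose $\eta>0$ with $(1-\varepsilon)(1+\eta)(1+2\eta)^2<1$. Put
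$$\tilde\delta=(1+\eta)\delta,\qquad h=\frac{\pi^2}{2(1+2\eta)L},\qquad J=\lfloor H_0/h\rfloor,$$
where $H_0$ is a constant. Then $J=O(\log n)$ and $t_q\le\tanh^2H_0<1$.

We have $-h\log B(0)\to-2\int_0^{H_0}\log\tanh x\,dx$, and this limit tends to $\pi^2/4$ as $H_0\to\infty$. We may therefore fix $H_0$ so that
$$B(0)\le e^{-(1+\eta)L/2}=(\kappa\sqrt n)^{-1-\eta}. \tag{C.1}$$

Define
$$K_i(x)=\frac{\tilde\delta}p\sum_{\substack{0\le q\le J\\ q+i\ \mathrm{odd}}}\frac{\rho_q}{1-t_qx+t_q^2}\qquad(i=0,1),$$
and let $\mathcal I=[-2-Cn^{-1/4},\,2+Cn^{-1/4}]$. On $\mathcal I$ the denominators are positive and bounded away from zero. So $K_i\ge0$ there, and $K_i$ and $K_i'$ are $O(1/L)$.

On the circle $|y|=1+1/J$, the identity $|t-y|^2-|1-ty|^2=(1-t^2)(|y|^2-1)$ shows that $|B(y)|\le C$. On the same circle $|B(1/y)|\le1$ and $|y-1/y|\ge1/J$. By Lemma C.1, $|K_1-K_0|\le CJ\kappa B(0)$ on the ellipse traced by $x=y+1/y$. The poles $t_q+1/t_q$ lie outside this ellipse, so the bound also holds inside it.

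The ellipse is at distance at least $1/(CJ^2)$ from $\mathcal I$. Cauchy's estimate, (C.1) and (3) now give
$$\sup_{\mathcal I}\big(|K_1-K_0|+|K_1'-K_0'|\big)=o(n^{-1/2}). \tag{C.2}$$

**Step 2: the priors.** For $1\le q\le J$, let
$$\lambda_q=p+m+\sqrt{pm}\,(t_q+t_q^{-1}),\qquad\beta_q^2=\frac{\tilde\delta\rho_q\sqrt{pm}}{p\,t_q\lambda_q},$$
and let $\beta_0^2=\tilde\delta/p$. Put $\beta_{iq}=\beta_q$ if $q+i$ is odd, and $\beta_{iq}=0$ otherwise. For latent vectors $u_1,\dots,u_J\in\mathbb R^m$ and $v_0,\dots,v_J\in\mathbb R^p$, set
$$M=\sum_{q=1}^J\lambda_q^{-1/2}u_qv_q',\qquad\xi=\sum_{q=0}^J\beta_{iq}v_q .$$

For $a=1,2$, let $\mathcal S_a$ be the set of $m\times p$ matrices whose singular values all lie within $\sqrt p+an^{1/4}$ of $\sqrt m$. Let $\phi$ denote the standard normal density in any dimension. Define a law $\mathbb P_i$ of $(R,z,u,v)$ by the density proportional to
$$1\{R\in\mathcal S_2\}\,\phi(R)\phi(z)\phi(u)\phi(v)\exp\{\mathrm{tr}(R'M)+z'\xi\}. \tag{C.3}$$
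Step 3 shows that this is integrable. The prior $\pi_i$ is the marginal law of $(u,v)$. Given $(u,v)$, the variables $R$ and $z$ are independent normal arrays with means $M$ and $\xi$ and identity covariance, with $R$ conditioned to lie in $\mathcal S_2$.

**Step 3: the laws of $(R,z)$ merge.** For $R\in\mathcal S_2$, the matrix $V=\{R'R-(p+m)I_p\}/\sqrt{pm}$ has its spectrum in $\mathcal I$, and
$$I_p-\frac{R'R}{\lambda_q}=\frac{\sqrt{pm}}{t_q\lambda_q}\{(1+t_q^2)I_p-t_qV\}$$
is positive definite. Integrating out $u_q$ and then $v_q$ in (C.3) produces the factor
$$\det(I_p-R'R/\lambda_q)^{-1/2}\exp\{\tfrac12\beta_{iq}^2\,z'(I_p-R'R/\lambda_q)^{-1}z\}.$$
Integrating out $v_0$ produces $\exp(\beta_{i0}^2\|z\|^2/2)$. The exponents sum to $z'K_i(V)z/2$. Hence under $\mathbb P_i$,
$$z\mid R\sim N_p\big(0,\{I_p-K_i(V)\}^{-1}\big),$$
and $R$ has density proportional to $1_{\mathcal S_2}\phi\,e^{\Psi_i}$, where
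$$\Psi_i(R)=\mathrm{tr}\,F_i(V),\qquad F_i(x)=-\frac12\sum_{q=1}^J\log(1-t_qx+t_q^2)-\frac12\log\{1-K_i(x)\}.$$
By (C.2), the Kullback–Leibler divergence between the two conditional laws of $z$ is at most $Cp\sup_{\mathcal I}|K_1-K_0|^2\to0$.

To compare the laws of $R$, extend $\Psi_i$ to all matrices by truncating the singular values to the interval that defines $\mathcal S_2$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Each eigenvalue of $V$ has derivative $O(n^{-1/2})$ in the corresponding singular value. Since $|F_i'|\le CJ$, the function $\Psi_i$ is $CJ$-Lipschitz. By (C.2), $\Psi_1-\Psi_0$ is $n^{-1/2}$-Lipschitz.

Let $P$ and $E$ refer to a standard normal $R$. By (G1) and (G2), $E[1_{\mathcal S_2}e^{\Psi_i-E\Psi_i}]\ge e^{-CJ}/2$. The Cauchy–Schwarz inequality and (G2) then give
$$\mathbb P_i(R\in\mathcal B)\le e^{CJ^2}P(R\in\mathcal B)^{1/2}$$
for every measurable set $\mathcal B$. Take
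$$\mathcal B=\mathcal S_1^c\cup\{|\Psi_1-\Psi_0-E(\Psi_1-\Psi_0)|>n^{-1/4}\}.$$
Then $P(R\in\mathcal B)\le4e^{-\sqrt n/2}$, so $\mathbb P_i(R\in\mathcal B)\to0$ for both $i$.

Outside $\mathcal B$, the ratio of the two densities of $R$ is a normalizing constant times $1+O(n^{-1/4})$. That constant tends to one, because both laws give $\mathcal B^c$ probability tending to one. Thus the total variation distance between the two laws of $(R,z)$ tends to zero.

**Step 4: removing the conditioning.** Let $P_M$ be the law of $M+\mathcal E$. By Step 3,
$$\int\frac{P_M(\mathcal S_1)}{P_M(\mathcal S_2)}\,d\pi_i=\mathbb P_i(R\in\mathcal S_1)\to1 .$$
So the ratio is at least $1/2$ with $\pi_i$-probability tending to one.

Write $P_M(\mathcal S_1)=\Phi(a)$. The set $\mathcal S_2$ contains the $n^{1/4}$-neighborhood of $\mathcal S_1$, so $P_M(\mathcal S_2)\ge\Phi(a+n^{1/4})$ by (G4). If $a\le-1$, log-concavity of $\Phi$ bounds the ratio by $\Phi(-1)/\Phi(n^{1/4}-1)<1/2$. Hence $P_M(\mathcal S_2)\ge\Phi(n^{1/4}-1)$ with $\pi_i$-probability tending to one.

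It follows that the unconditioned $\pi_0$- and $\pi_1$-mixtures of $(M+\mathcal E,\ \xi+g)$ also merge in total variation.

**Step 5: the regression models.** Put $U=(u_1,\dots,u_J)$ and $D=\mathrm{diag}(\lambda_1^{-1/2},\dots,\lambda_J^{-1/2})$. Take $r=J$ and
$$Z=a_1(\beta_{i1},\dots,\beta_{iJ})+QUD,\qquad\Gamma=(v_1,\dots,v_J)',\qquad\theta_1=\frac{\beta_{i0}v_0}{a_1'x_1}.$$
Let $X_-=(x_2,\dots,x_k)$. Take the other rows of $\Theta$ to be $\Theta^\circ-(X_-'X_-)^{-1}X_-'x_1\theta_1'$, with a fixed matrix $\Theta^\circ$ common to both priors.

Then $Q'Y=M+\mathcal E$ and $z_1=\xi+g$. The remaining part $P_{\omega_1}Y$ has mean $X_-\Theta^\circ$ and is independent of both. So the two mixture laws of $Y$ merge.

We check Assumption B1. Under $\mathbb P_i$, given $(R,z,v)$, the matrix $U$ is a fixed matrix of rank at most $J$ plus a standard normal matrix. Projecting out the fixed part and using (G1) gives $\lambda_{\min}(U'U)\ge\{1-o_p(1)\}m$. In particular, $(X,Z)$ has full rank with probability tending to one. Using $\rho_q\le2$ and $1/t_q\le1+(qh)^{-2}$, we get
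$$\kappa_1\le\frac{1+o_p(1)}m\sum_{q=1}^J\beta_{iq}^2\lambda_q\le\{1+o_p(1)\}\frac{\tilde\delta}{\sqrt{pm}}\Big(2J+\frac{\pi^2}{4h^2}\Big).$$
Here we used that the sums of $q^{-2}$ over odd and over even $q\ge1$ are both at most $\pi^2/8$. The right side is $\{(1-\varepsilon)(1+\eta)(1+2\eta)^2+o_p(1)\}\kappa$. Also $\kappa_\ell=(a_\ell'a_1)^2\kappa_1\le\kappa_1$. So Assumption B1 holds with probability tending to one.

We check Assumption B2. Under $\pi_0$, $\theta_1=0$. Under $\mathbb P_1$, given all other variables, $v_0$ is normal with identity covariance. Thus $\delta_1$ is stochastically at least $(\tilde\delta/p)\chi^2(p-J)$, which exceeds $\delta$ with probability tending to one.

For the other variables, let every row of $\Theta^\circ$ be the same multiple of the first coordinate vector. That vector is almost surely outside the span of $v_1,\dots,v_J$. A large enough multiple therefore gives $\delta_\ell\ge\delta$ for all $\ell\ge2$, with probability at least $1-1/n$ under both priors. If $X_-'x_1=0$, we may instead take $\Theta^\circ=O$.

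Both priors thus concentrate on the class in the theorem. Any $\hat j$ gives a test between the two mixtures, according to whether $1\in\hat j$. Its two error probabilities sum to at least $1-o(1)$, which proves (8). □

## D Proof of Proposition 3.1

Both estimators are equivariant under the relevant rescalings, so let $\Sigma_*=I_p$. Put $W=mS_\omega=(M+\mathcal E)'(M+\mathcal E)$. In both cases $\mathrm{rank}(M)=\mathrm{tr}(I_p-\Pi)=o(n)$. Hence $\|W^{-1}\|=O_p(1/n)$, as in Step 2 of Appendix A.

Let $v$ be a unit vector with $Mv=0$, and complete it to an orthogonal matrix $(v,V_1)$. Then $1/(v'W^{-1}v)$ is the squared distance of $\mathcal Ev$ from the column space of $(M+\mathcal E)V_1$. That space is independent of $\mathcal Ev$, so
$$1/(v'W^{-1}v)\sim\chi^2(N). \tag{D.1}$$

For (a), sum $v'W^{-1}v$ over an orthonormal basis adapted to the null space of $M$. By (D.1), each term from the null space has mean $1/(N-2)$ and standard deviation $O(n^{-3/2})$. Thus
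$$\mathrm{tr}(W^{-1})=\frac p{N-2}+O_p\big(n^{-1/2}+n^{-1}\mathrm{rank}(\Gamma)\big).$$

For (b), each coordinate vector is within $O(n^{-\gamma})$ of a unit vector in the null space of $M$. By (D.1), (G2) and a union bound,
$$\max_a|N(W^{-1})_{aa}-1|=O_p\big(n^{-\gamma}+\sqrt{\log n/n}\big).$$
These two estimates prove the claims. □

## E Proof of Theorem 3.3

(a) By invariance, let $\Sigma_*=I_p$. Put $T_\ell=z_\ell'S_\omega^{-1}z_\ell/m$. Then $(1+T_\ell)^{-1}$ is the squared distance of the first coordinate vector of $\mathbb R^{m+1}$ from the column space of $(a_\ell,Q)'Y$.

Let $\ell\notin j_*$. This column space lies in the span of the columns of $(a_\ell,Q)'Z$ and $p$ independent standard normal vectors. The squared distance from the former columns alone is $(1+\kappa_\ell)^{-1}$. The latter vectors project to a uniformly distributed $p$-dimensional subspace of the orthogonal complement. Hence, stochastically,
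$$1+T_\ell\le(1+\kappa)\Big\{1+\frac{\chi^2(p)}{\chi^2(N-r)}\Big\}.$$

Let $\ell\in j_*$. We have $T_\ell=\max_v(v'z_\ell)^2/(m\,v'S_\omega v)$. Restricting $v$ to the null space of $\Gamma$, which has dimension $p_0\ge p-r$, gives, stochastically,
$$T_\ell\ge\frac{\chi^2(p_0;\delta)}{\chi^2(m-p_0+1)}.$$

Apply (G2) to the square roots of these chi-square variables and take a union bound. With probability tending to one,
$$(m-p)T_\ell\le p+\kappa m+d_n\quad(\ell\notin j_*),\qquad(m-p)T_\ell\ge p+(1+\varepsilon)\kappa m-d_n\quad(\ell\in j_*),$$
where $d_n=C(r+\sqrt{n\log n})=o(\kappa m)$. The method selects $\ell$ exactly when $(m-p)T_\ell>p+(1+\varepsilon/2)\kappa m$. This proves (a).

(b) Fix a unit vector $v\in\mathbb R^p$. The first model has $r=0$, $\Sigma_*=I_p$, $j_*=\{1\}$ and $\theta_1=\sqrt\delta\,v/(a_1'x_1)$. The second has $\Theta=O$, $r=1$ and
$$\Gamma=\sqrt{1-\varepsilon/2}\;v',\qquad\Sigma_*=I_p-\Gamma'\Gamma,\qquad Z=\sqrt{\frac\delta{1-\varepsilon/2}}\,\frac{x_1}{a_1'x_1}+g,$$
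where $g$ has the prior $N_n(0,I_n)$.

The two marginal laws of $Y$ are identical. In the second model,
$$\kappa_1=\{1+o_p(1)\}\frac{1-\varepsilon}{1-\varepsilon/2}\,\kappa,\qquad\max_{\ell\ge2}\kappa_\ell=O_p(\log n/n).$$
So Assumption B1 holds with probability tending to one, and (8) follows as in Appendix C. □

## F Proof of Lemma C.1

The function $B(0)B(y)$ tends to $1$ as $y\to\infty$ and has simple poles at $1/t_1,\dots,1/t_J$. Its partial fraction expansion is
$$B(0)B(y)=\sum_{q=0}^J\frac{(-1)^q\rho_q}{1-t_qy},\qquad\rho_q=B(0)\frac{1-t_q^2}{t_q}\prod_{\substack{1\le a\le J\\a\ne q}}\frac{1-t_at_q}{|t_a-t_q|}\quad(q\ge1).$$
The identity of the lemma follows from
$$\frac1{1-tx+t^2}=\frac1{y-y^{-1}}\Big(\frac y{1-ty}-\frac{y^{-1}}{1-ty^{-1}}\Big).$$

It remains to bound $\rho_q$. Put $\vartheta_a=\tanh(ah)$, $T_a=\vartheta_1\cdots\vartheta_a$ and $T_0=1$. The addition formula for tanh gives $|t_a-t_q|/(1-t_at_q)=\vartheta_{|a-q|}\vartheta_{a+q}$. The product of these over $a\ne q$ is $T_{J-q}T_{J+q}/(\vartheta_q\vartheta_{2q})$. Since $B(0)=T_J^2$ and $\vartheta_{2q}=2\vartheta_q/(1+t_q)$,
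$$\rho_q=2(1-t_q)\frac{T_J^2}{T_{J-q}T_{J+q}}=2(1-t_q)\prod_{a=1}^q\frac{\vartheta_{J-q+a}}{\vartheta_{J+a}}\le2 .$$
□
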